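# Discovery probabilities under arbitrary Gibbs-type priors: universal credible intervals and optimal large sample approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a sample of size $n$ contain $k_n$ species. Under a Gibbs-type prior of index $\sigma\in(0,1)$ with an absolutely continuous mixing law, Arbel, Favaro, Nipoti and Teh showed that the Bayes estimator of the probability of a new species is $\sigma k_n/n+o(k_n/n)$. Arbel and Favaro added a second term when the mixing density is continuously differentiable. We reduce the first remainder to $o(\sqrt{k_n}/n)$ with no additional assumption, and prove that this order is optimal. For an arbitrary, possibly singular, mixing law, this remainder holds if and only if the law is locally flat at the realized value of the mixing variable. The same condition is necessary and sufficient for the posterior of the discovery probabilities to merge with a Dirichlet distribution that does not involve the mixing law. Without any condition, the remainder obeys an iterated logarithm bound with a sharp constant, and its average square recovers the local dimension of the mixing law. For smooth densities we give approximations of every order, each with an optimal remainder.

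**Keywords:** Bayesian nonparametrics; credible intervals; discovery probability; Gibbs-type priors; law of the iterated logarithm; local dimension; tangent measures.

## 1. Introduction

Suppose that individuals $X_1,X_2,\ldots$ are drawn from a population with infinitely many species, present in unknown proportions $(q_i)_{i\ge1}$. If species $i$ appears $\tilde N_{i,n}$ times in $\boldsymbol X_n=(X_1,\ldots,X_n)$, the $l$-discovery is

$$D_n(l)=\sum_{i\ge1}q_i\,\mathbf 1\{\tilde N_{i,n}=l\},\qquad l=0,1,\ldots,n.$$

Its estimation goes back to Good (1953). The Bayesian nonparametric treatment, developed by Lijoi et al. (2007) and Favaro et al. (2012, 2016), assigns a Gibbs-type prior to the proportions and uses $\hat{\mathcal D}_n(l)=\mathbb E[D_n(l)\mid\boldsymbol X_n]$. Such a prior is specified by an index $\sigma$ and a probability measure $\gamma$ on $(0,\infty)$. This paper determines how much of $\gamma$ remains visible in $\hat{\mathcal D}_n(l)$, and in the associated credible intervals, when $n$ is large. The index $\sigma\in(0,1)$ is fixed throughout.

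### 1.1 Preliminaries on $\hat{\mathcal D}_n(l)$

Let $f_\sigma$ be the density with Laplace transform $e^{-\lambda^\sigma}$. Draw $T\sim\gamma$, condition the jumps of a $\sigma$-stable subordinator on $[0,1]$ to have sum $T$, and normalize them. Attaching independent labels from a nonatomic distribution gives a random probability measure $Q_\gamma$. Every Gibbs-type prior of index $\sigma$ has this form (Gnedin and Pitman, 2006, Theorem 12).

When $\gamma(dt)=h(t)f_\sigma(t)\,dt$ we write $Q_h$. The choices $h=1$, $h(t)\propto t^{-\theta}$ and $h(t)\propto e^{-\tau t}$ give the normalized stable, the two-parameter Poisson–Dirichlet (PD) and the normalized generalized Gamma (GG) priors.

Let $K_n=k_n$ be the number of species in $\boldsymbol X_n$, and let $m_{l,n}$ be the number of those observed $l$ times. For every $\gamma$,

$$K_n/n^\sigma\to T^{-\sigma}\quad\text{almost surely}\tag{1.1}$$

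(Pitman, 2003, Proposition 13). In particular, $T$ is a function of the infinite sample. A given partition of the sample into $k$ blocks of sizes $n_1,\ldots,n_k$ has probability $V_{n,k}\prod_i\Gamma(n_i-\sigma)/\Gamma(1-\sigma)$, where

$$V_{n,k}=\frac{\sigma^k}{\Gamma(n-\sigma k)}\int_0^\infty t^{-\sigma k}\int_0^1(1-w)^{n-\sigma k-1}\frac{f_\sigma(wt)}{f_\sigma(t)}\,dw\,\gamma(dt).$$

These weights satisfy $V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}$. Put

$$\theta_{n,k}=\frac{V_{n+1,k+1}}{V_{n+1,k}}-\sigma k,\qquad \theta_n=\theta_{n,k_n}.$$

The estimators then take exactly the PD form, with a concentration parameter that depends on the data:

$$\hat{\mathcal D}_n(0)=\frac{\theta_n+\sigma k_n}{\theta_n+n},\qquad \hat{\mathcal D}_n(l)=\frac{(l-\sigma)m_{l,n}}{\theta_n+n},\quad 1\le l\le n.\tag{1.2}$$

Theorem 2 of Arbel et al. (2017) states that, almost surely under $Q_h$,

$$\hat{\mathcal D}_n(0)=\frac{\sigma k_n}{n}+o\Big(\frac{k_n}{n}\Big),\qquad \hat{\mathcal D}_n(l)=(l-\sigma)\frac{m_{l,n}}{n}\,(1+o(1)),\tag{1.3}$$

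that is, $\theta_n=o(k_n)$. That paper also gives a second term for the PD and GG priors, the latter by a method of Ruggiero et al. (2013).

The strongest general refinement we know is due to Arbel and Favaro (2021). For continuously differentiable $h$,

$$\theta_n=\beta(nk_n^{-1/\sigma})+o(1),\qquad \beta(t)=-t\,h'(t)/h(t).\tag{1.4}$$

More recently, Koriyama (2025) studied the additional error caused by estimating $\sigma$, for mixtures of PD priors over a bounded range of $\theta$. None of these results covers a singular $\gamma$, or gives a rate in (1.3) for a nonsmooth $h$.

### 1.2 Contributions and outline

The table compares remainders in the approximation of $\hat{\mathcal D}_n(0)$.

| Mixing law | From (1.3) or (1.4) | This paper |
|---|---|---|
| arbitrary $\gamma$ | not covered | $O(\sqrt{k_n\log\log n}/n)$, sharp constant |
| arbitrary $h$ | $o(k_n/n)$ | $o(\sqrt{k_n}/n)$, optimal |
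| $h$ differentiable almost everywhere | $o(k_n/n)$ | $o(1/n)$ after two terms |
| $h\in C^J$, $J\ge1$ | $o(1/n)$ after two terms | $o(k_n^{(1-J)/2}/n)$ after explicit corrections, optimal |

The main result, Theorem 2, also gives a necessary and sufficient condition on $\gamma$ for the remainder $o(\sqrt{k_n}/n)$. The scale $\sqrt{k_n}/n$ is that of the posterior fluctuations of $D_n(0)$. Thus (1.3) allows the approximation error to be much larger than the width of a credible interval, whereas Theorem 2 says exactly when it is negligible.

Section 2 concerns credible intervals, Section 3 concerns the estimators, and Section 4 contains examples. All proofs are in the Appendix.

## 2. Credible intervals for $\hat{\mathcal D}_n(l)$

Call a locally finite measure $\gamma$ **flat** at a point $t$ of its support if

$$\lim_{r\downarrow0}\frac{\gamma([t+ra,\,t+rb])}{\gamma([t-r,\,t+r])}=\frac{b-a}{2}\qquad\text{for all }a<b.\tag{2.1}$$

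In the terminology of Preiss (1987), the tangent measures at such a point are multiples of Lebesgue measure. By Lebesgue's differentiation theorem, an absolutely continuous $\gamma$ is flat $\gamma$-almost everywhere. No measure is flat at an atom. Singular continuous measures can behave in either way; see Section 4.

Let $\mathrm{Dir}_n$ be the Dirichlet distribution with parameters $(\sigma k_n,(1-\sigma)m_{1,n},\ldots,(n-\sigma)m_{n,n})$, where a zero parameter gives a zero coordinate. This is the posterior of the discovery probabilities when $h=1$.

**Theorem 1.** Let $\gamma$ be any probability measure on $(0,\infty)$. For almost every sample from $Q_\gamma$, the following are equivalent.

(a) $\gamma$ is flat at $T$.

(b) The total variation distance between the posterior of $(D_n(0),\ldots,D_n(n))$ and $\mathrm{Dir}_n$ tends to zero.

(c) The posterior of $\Delta_n=(nD_n(0)-\sigma k_n)/\sqrt{k_n}$ converges weakly to $N(0,\sigma)$.

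(d) The posterior of $Z_n=\sqrt{k_n}\,\log(n^\sigma T^{-\sigma}/k_n)$ converges weakly to $N(0,1)$.

Under (a), quantiles of $\mathrm{Beta}(\sigma k_n,n-\sigma k_n)$ and of $\mathrm{Beta}((l-\sigma)m_{l,n},n-(l-\sigma)m_{l,n})$ therefore give credible intervals of asymptotically correct level. This holds uniformly over $l=0$ and all observed frequencies $l$, and it requires no evaluation of $V_{n,k}$.

For absolutely continuous $\gamma$, assertion (b) is an instance of the merging theorem of Blackwell and Dubins (1962). The new part of Theorem 1 is the characterization. It includes the necessity of flatness, and its sufficiency for priors that are mutually singular with the normalized stable prior.

## 3. Large sample asymptotics for $\hat{\mathcal D}_n(l)$

**Theorem 2.** Let $\gamma$ be any probability measure on $(0,\infty)$. For almost every sample from $Q_\gamma$, the expansion

$$\hat{\mathcal D}_n(0)=\frac{\sigma k_n}{n}+o\Big(\frac{\sqrt{k_n}}{n}\Big)\tag{3.1}$$

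holds if and only if $\gamma$ is flat at $T$. In that case, uniformly in $1\le l\le n$,

$$\hat{\mathcal D}_n(l)=(l-\sigma)\frac{m_{l,n}}{n}\Big(1+o\Big(\frac{\sqrt{k_n}}{n}\Big)\Big).\tag{3.2}$$

In particular, (3.1) and (3.2) hold almost surely under $Q_h$, for every $h$.

The next theorem does not assume flatness.

**Theorem 3.** Let $\gamma$ be any probability measure on $(0,\infty)$. For almost every sample from $Q_\gamma$, the following hold.

(i) We have
$$\limsup_{n\to\infty}\frac{|\theta_n|}{\sqrt{2k_n\log\log n}}\le\sigma .$$
Hence (3.1) and (3.2) always hold with $O(\sqrt{k_n\log\log n}/n)$ in place of $o(\sqrt{k_n}/n)$.

(ii) If $T$ is an atom of $\gamma$, then $\theta_n/\sqrt{2k_n\log\log n}$ has upper limit $\sigma$ and lower limit $-\sigma$.

(iii) If the local dimension $d=\lim_{r\downarrow0}\log\gamma([T-r,T+r])/\log r$ exists, then
$$\frac1{\log n}\sum_{j=1}^n\frac{\theta_j^2}{j\,k_j}\to\sigma^2(1-d).$$

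Part (iii) has an analogue for estimation in Gaussian noise, in the MMSE dimension of Wu and Verdú (2011).

We turn to higher orders. The second term requires neither continuity of $h$ nor continuity of its derivative.

**Proposition 1.** If $h$ is differentiable at $\gamma$-almost every point, then $\theta_n\to\beta(T)$ almost surely under $Q_h$. Thus
$$\hat{\mathcal D}_n(0)=\frac{\sigma k_n}{n}+\frac{\beta(T)}{n}+o\Big(\frac1n\Big).$$

For the subsequent terms, put $H(x)=h(e^{-x/\sigma})$ and $y_n=\log(k_n/n^\sigma)$. Define coefficients $c_{j,n}$ by the power series

$$\sum_{j\ge0}c_{j,n}\zeta^j=e^{-\zeta y_n}\frac{\Gamma(k_n+\zeta)\,\Gamma(n+1)}{\Gamma(k_n)\,\Gamma(n+1+\sigma\zeta)}.$$

They are computable from polygamma functions and do not depend on $h$. For an integer $J\ge0$ set

$$\theta_n^{(J)}=\sigma\,\frac{\sum_{j=0}^{J-1}c_{j,n}H^{(j+1)}(y_n)}{\sum_{j=0}^{J}c_{j,n}H^{(j)}(y_n)},\qquad\text{so that }\theta_n^{(0)}=0.$$

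**Proposition 2.** Let $(k_n)$ be any integer sequence with $nk_n^{-1/\sigma}\to t\in(0,\infty)$. If $h(t)>0$ and $h$ is $C^J$ near $t$, then
$$\theta_n=\theta_n^{(J)}+o\big(k_n^{(1-J)/2}\big).$$
If moreover $h^{(J)}$ is Hölder continuous of order $\eta\in(0,1]$ near $t$, the remainder is $O(k_n^{(1-J-\eta)/2})$.

By (1.1), this applies to almost every sample from $Q_h$ when $h\in C^J(0,\infty)$. Substituting $\theta_n^{(J)}$ in (1.2) approximates $\hat{\mathcal D}_n(0)$ with absolute error $o(k_n^{(1-J)/2}/n)$, and every other $\hat{\mathcal D}_n(l)$ with relative error of the same order. These orders cannot be improved by any factor tending to zero.

**Proposition 3.** Let $J\ge0$, and let $\varepsilon_n>0$ tend to zero. There is an $h\in C^J(0,\infty)$, bounded away from zero and infinity, such that almost surely under $Q_h$
$$\limsup_{n\to\infty}\frac{|\theta_n-\theta_n^{(J)}|}{\varepsilon_nk_n^{(1-J)/2}}=\infty .$$

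The case $J=0$ shows that (3.1) is optimal even among continuous $h$.

## 4. Illustrations

### 4.1 Absolutely continuous mixing laws

Take $J=3$ in Proposition 2. We have $c_{0,n}=1$, $c_{1,n}\sim-1/(2k_n)$, $c_{2,n}\sim1/(2k_n)$ and $c_{3,n}=o(1/k_n)$. With $t_n=nk_n^{-1/\sigma}$, the term following (1.4) is therefore given by

$$\theta_n=\beta(t_n)+\frac{t_n^2\beta''(t_n)+\{1+\sigma-2\beta(t_n)\}\,t_n\beta'(t_n)}{2\sigma^2k_n}+o\Big(\frac1{k_n}\Big).$$

For the PD prior, $\beta\equiv\theta$ and the correction vanishes, as it must. For the GG prior,

$$\theta_n=\tau t_n+\frac{\tau t_n(1+\sigma-2\tau t_n)}{2\sigma^2k_n}+o\Big(\frac1{k_n}\Big).$$

Proposition 1 covers every $h$ of locally bounded variation, including functions with a dense set of jumps.

### 4.2 Singular mixing laws

If $\gamma$ is discrete, the bound in Theorem 3(i) is attained and all four assertions of Theorem 1 fail. This includes the extreme Gibbs-type priors $\gamma=\delta_t$.

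If $\gamma$ is the Cantor distribution on $[1,2]$, then $d=\log2/\log3$. The logarithmic average of $\theta_n^2/k_n$ is $\sigma^2(1-\log2/\log3)$, so (3.1) fails although $\gamma$ has no atoms.

There are singular measures on the circle for which the ratio of the masses of two adjacent arcs of equal length tends to one, uniformly as the length tends to zero; see Aleksandrov et al. (1999). Unroll such a measure onto $[1,2)$ and normalize it. Splitting intervals into equal pieces gives (2.1) at every interior point for rational $a,b$, and hence for all $a,b$. The resulting prior is mutually singular with every $Q_h$, by (1.1). It nevertheless satisfies (3.1) and Theorem 1(b).

## Appendix

Positive constants $c,C$ may change from line to line, but do not depend on $n$ or $k$. We write $I(x,r)=[x-r,x+r]$, and $\mathsf n_v$ for the $N(0,v)$ density. Put

$$Y=-\sigma\log T,\qquad y_{n,k}=\log(k/n^\sigma).$$

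Then $y_n=y_{n,K_n}\to Y$ almost surely, and $Z_n=\sqrt{K_n}(Y-y_n)$. Let $\mathbb P_y$ be the law of the model given $Y=y$, and let $\mathbb P_*$ be its law when $h=1$.

We use the following description of the model (Pitman, 2003; see also James, 2023). Given $T=t$, the probability of a specified partition with block sizes $n_1,\ldots,n_k$, jointly with the proportions $w_1,\ldots,w_k$ of the observed species, is

$$\Big(\frac{\sigma t^{-\sigma}}{\Gamma(1-\sigma)}\Big)^k\,\frac{f_\sigma(t(1-\sum_iw_i))}{f_\sigma(t)}\prod_{i=1}^kw_i^{n_i-\sigma-1}\,dw_i.\tag{A.1}$$

For real $k>0$ and $n\ge\sigma k$, let $p_{n,k}$ be the density of $\sigma\log(B/S)$. Here $B\sim\mathrm{Beta}(\sigma k,n-\sigma k)$, with $B=1$ if $n=\sigma k$, and $S$ is independent of $B$ with density proportional to $s^{-\sigma k}f_\sigma(s)$. The density $p_{n,k}$ is smooth and positive. By (A.1), for integers $k\le n$ it is the density of $Y$ given $K_n=k$ under $\mathbb P_*$; this representation also appears in Arbel et al. (2017, Section 2).

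Since $\int s^{-\sigma a}f_\sigma(s)\,ds=\Gamma(1+a)/\Gamma(1+\sigma a)$,

$$\phi_{n,k}(\zeta):=\int e^{\zeta x}p_{n,k}(x)\,dx=\frac{\Gamma(k+\zeta)\Gamma(n)}{\Gamma(k)\Gamma(n+\sigma\zeta)},\qquad \Re\zeta>-k.$$

Comparison of transforms gives, whenever the densities are defined,

$$p_{n+\sigma a,k+a}(x)=\frac{e^{ax}p_{n,k}(x)}{\phi_{n,k}(a)},\qquad p_{n,k}'=k\,(p_{n,k}-p_{n,k+1}).\tag{A.2}$$

Define the locally finite measure $\mu(dx)=\mathbb P(Y\in dx)/p_{1,1}(x)$. Under $Q_h$ it equals $H(x)\,dx$. It arises from $\gamma$ by a smooth change of variable and multiplication by a positive continuous function. So $\gamma$ is flat at $T$ exactly when $\mu$ is flat at $Y$, and the two local dimensions agree.

By (A.1),

$$\mathbb P_y(K_n=k)=\mathbb P_*(K_n=k)\frac{p_{n,k}(y)}{p_{1,1}(y)},\qquad V_{n,k}=\frac{\sigma^{k-1}\Gamma(k)}{\Gamma(n)}\int p_{n,k}\,d\mu.\tag{A.3}$$

The posterior of $Y$ is thus $\Pi_{n,k}(dx)\propto p_{n,k}(x)\mu(dx)$. Write $\pi_{n,k}$ for its image under $x\mapsto z=\sqrt k(x-y_{n,k})$. Combining (A.2) and (A.3) gives an exact identity, of the same kind as Tweedie's formula (Efron, 2011):

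$$\theta_{n,k}=-\sigma\,\frac{\int p_{n+1,k}'\,d\mu}{\int p_{n+1,k}\,d\mu}.\tag{A.4}$$

We also use $\rho_n=n\hat{\mathcal D}_n(0)-\sigma K_n$. By (1.2),

$$\rho_n=\theta_n\frac{n-\sigma K_n}{n+\theta_n},\qquad \theta_n=\frac{n\rho_n}{n-\sigma K_n-\rho_n}.\tag{A.5}$$

Finally, let $U_n$ be uniformly bounded measurable functions of the infinite sample. Lévy's martingale theorem, applied to $\sup_{j\ge N}U_j$ for each $N$, gives

$$\limsup_n\mathbb E[U_n\mid\boldsymbol X_n]\le\limsup_nU_n\quad\text{almost surely}.\tag{A.6}$$

This is the argument of Blackwell and Dubins (1962, Theorem 2).

### A1. Auxiliary results

Let $g_{n,k}(z)=k^{-1/2}p_{n,k}(y_{n,k}+z/\sqrt k)$.

**Lemma 1.** For all sufficiently large real $k$, all $n\ge\sigma k$ and $v=1-\sigma^2k/n\in[1-\sigma,1]$,
$$|g_{n,k}^{(j)}(z)-\mathsf n_v^{(j)}(z)|\le Ck^{-1/2}e^{-|z|},\qquad z\in\mathbb R,\quad j=0,1.$$

*Proof.* The product formula for the Gamma function gives, for real $u$,
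$$|\phi_{n,k}(iu)|^2=\prod_{j\ge0}\frac{1+\sigma^2u^2/(n+j)^2}{1+u^2/(k+j)^2}.$$
The factor with $j=0$ is at most one. Put $G(x)=\int_x^\infty\log(1+u^2/s^2)\,ds$. Integral comparison for the remaining factors yields
$$2\log|\phi_{n,k}(iu)|\le\sigma G(n/\sigma)-G(k+1)\le-\Big(\frac{k}{k+1}-\sigma\Big)G(k).$$
The second inequality uses $n/\sigma\ge k$ and $G(\lambda k)\ge G(k)/\lambda$ for $\lambda\ge1$, which follows by rescaling and concavity of the logarithm. Also $G(k)\ge G(k+|u|)\ge u^2/\{2(k+|u|)\}$. Hence, for large $k$,
$$|\phi_{n,k}(iu)|\le\exp\{-cu^2/(k+|u|)\}.\tag{A.7}$$

The moment generating function of $g_{n,k}$ is $\Phi(w)=e^{-w\sqrt k\,y_{n,k}}\phi_{n,k}(w\sqrt k)$. Take $w=\pm1+iu$. For $|u|\le k^{1/6}$, Stirling's formula gives
$$\Phi(w)=e^{vw^2/2}\{1+O(|w|^3k^{-1/2})\},$$
uniformly in $n\ge\sigma k$. For $|u|>k^{1/6}$, (A.7) gives
$$|\Phi(w)|=\Phi(\pm1)\,\big|\phi_{n\pm\sigma\sqrt k,\,k\pm\sqrt k}(iu\sqrt k)\big|\le Ce^{-c|u|}.$$
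By Fourier inversion,
$$e^{\pm z}|g_{n,k}^{(j)}(z)-\mathsf n_v^{(j)}(z)|\le\frac1{2\pi}\int|w|^j\,|\Phi(w)-e^{vw^2/2}|\,du\le Ck^{-1/2}.\qquad\square$$

**Lemma 2.** Let $x$ and $y_{n,k}$ range over a fixed compact interval, and put $z=\sqrt k(x-y_{n,k})$. The following hold uniformly as $n\to\infty$.

(i) $-p_{n,k}'(x)/p_{n,k}(x)=(e^xn^\sigma-k)\{1+O(k/n)\}+O(1)$.

(ii) $ce^{-Cz^2}\le g_{n,k}(z)\le Ce^{-cz^2}$.

(iii) Given $Y=x$ and a sample with $K_n=k$,
$$\Delta_n=(1+o(1))\,\sigma\sqrt k\,(e^{z/\sqrt k}-1)+(1+o(1))\,e^{z/(2\sqrt k)}\,W.$$
Here the $o(1)$ terms are nonrandom, and the law of $W$ is within $o(1)$ of $N(0,\sigma(1-\sigma))$ in total variation.

*Proof.* The map $a\mapsto y_{n+\sigma a,k+a}$ increases from $-\infty$ to $\infty$ on $(-k,\infty)$. Choose $a$ so that its value is $x$, and put $N=n+\sigma a$ and $\kappa=k+a$. At $a=Ck$ the value is $y_{n,k}+\log(1+C)+o(1)$, so the solution satisfies $|a|=O(k)$. The equation $\kappa=e^xN^\sigma$ now gives $\kappa=e^xn^\sigma+O(k|a|/n)$. Therefore
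$$a=(e^xn^\sigma-k)\{1+O(k/n)\},\qquad \kappa\sim ke^{z/\sqrt k},\qquad N\sim n.\tag{A.8}$$

By (A.2) and Lemma 1,
$$-\frac{p_{n,k}'(x)}{p_{n,k}(x)}=a-\sqrt\kappa\,\frac{g_{N,\kappa}'(0)}{g_{N,\kappa}(0)}=a+O(1).$$
This proves (i). Equivalently,
$$-(\log g_{n,k})'(z)=(1+o(1))\sqrt k(e^{z/\sqrt k}-1)+O(k^{-1/2}).$$
Since $|z|=O(\sqrt k)$, the ratio of $\sqrt k(e^{z/\sqrt k}-1)$ to $z$ lies between two positive constants. Integrating from $0$ to $z$ proves (ii).

By (A.1), the conditional density of $D_n(0)$ is proportional to $(1-w)^{n-\sigma k-1}f_\sigma(we^{-x/\sigma})$. Since $n-\sigma k=N-\sigma\kappa$, this is the $\mathrm{Beta}(\sigma\kappa,N-\sigma\kappa)$ density reweighted by $p_{\sigma\kappa,\kappa}(x-\sigma\log w)$.

Put $W=(ND_n(0)-\sigma\kappa)/\sqrt\kappa$. Under the unweighted Beta law, $W$ converges to $N(0,\sigma)$ in total variation, by Stirling's formula and Scheffé's lemma. The weight is proportional to
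$$g_{\sigma\kappa,\kappa}\Big(-\sigma\sqrt\kappa\,\log\Big(1+\frac{W}{\sigma\sqrt\kappa}\Big)\Big).$$
By Lemma 1, this function of $W$ is uniformly bounded and converges pointwise to $\mathsf n_{1-\sigma}(W)$. Since $\mathsf n_\sigma\mathsf n_{1-\sigma}\propto\mathsf n_{\sigma(1-\sigma)}$, the claim about $W$ follows. Finally,
$$\Delta_n=\frac{\sigma a}{\sqrt k}\,\frac{n-\sigma k}{N}+\frac nN\sqrt{\frac\kappa k}\;W,$$
and (A.8) proves (iii). $\square$

Part (i) of the next lemma is a conditional version of a central limit theorem proved for the PD prior by Bercu and Favaro (2024). Part (ii) removes any need for tail conditions on $\gamma$. Its proof uses total positivity (Karlin, 1968), and is related to the monotonicity of the backward chain in Gnedin and Pitman (2006).

**Lemma 3.** Fix $y\in\mathbb R$.

(i) Under $\mathbb P_y$, $Z_n$ converges in distribution to $N(0,1)$.

(ii) Along any sequence of integer pairs with $n\to\infty$ and $y_{n,k}\to y$, and for each $\delta>0$,
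$$\int_{|x-y|>\delta}|p_{n,k}^{(j)}(x)|\,\mu(dx)=O(e^{-c\sqrt k}),\qquad j=0,1.$$

*Proof.* (i) Let $\xi_1,\xi_2,\ldots$ be independent with generating function $1-(1-s)^\sigma$. Summing the partition probabilities gives the standard identity
$$\mathbb P_*(K_n=k)=\frac n{\sigma k}\,\mathbb P(\xi_1+\cdots+\xi_k=n).$$
The lattice local limit theorem (Gnedenko and Kolmogorov, 1954, §50) states that, as $k\to\infty$,
$$\sup_n\big|k^{1/\sigma}\mathbb P(\xi_1+\cdots+\xi_k=n)-f_\sigma(nk^{-1/\sigma})\big|\to0.$$
This gives the known estimate $k\,\mathbb P_*(K_n=k)\to p_{1,1}(y)$ whenever $y_{n,k}\to y$.

Write $k=e^yn^\sigma+u\sqrt{e^yn^\sigma}$. Uniformly for bounded $u$ we have $\sqrt k(y-y_{n,k})=-u+o(1)$. Then (A.3) and Lemma 1 give $\mathbb P_y(K_n=k)=(\mathsf n_1(u)+o(1))/\sqrt{e^yn^\sigma}$. Summation proves (i).

(ii) For $N>n$, the matrix $A(j,k)=\mathbb P(K_n=k\mid K_N=j)$ does not depend on $\gamma$. As $(K_n)$ is a Markov chain with increments in $\{0,1\}$, this matrix is a product of nonnegative bidiagonal matrices. Its $2\times2$ minors are therefore nonnegative, by the Cauchy–Binet formula.

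Write $\ell_x(k)=\mathbb P_x(K_n=k)$. Let $x<x'$ and $k<k'$, and let $K,K'$ be independent with the laws of $K_N$ under $\mathbb P_x$ and $\mathbb P_{x'}$. Then
$$\ell_x(k)\ell_{x'}(k')-\ell_x(k')\ell_{x'}(k)=\mathbb E\big[A(K,k)A(K',k')-A(K,k')A(K',k)\big]\ge-\mathbb P(K>K').$$
By (1.1), the last probability tends to zero as $N\to\infty$. So the left side is nonnegative. Summing these inequalities over one of the two indices gives
$$\ell_x(k)\le\frac{\ell_{y+\delta}(k)}{\mathbb P_{y+\delta}(K_n\ge k)}\quad(x>y+\delta),\qquad \ell_x(k)\le\frac{\ell_{y-\delta}(k)}{\mathbb P_{y-\delta}(K_n\le k)}\quad(x<y-\delta).$$
Both denominators tend to one, by (1.1). Hence (A.3) and Lemma 1 give
$$\sup_{|x-y|>\delta}\frac{p_{n,k}(x)}{p_{1,1}(x)}\le C\max_\pm p_{n,k}(y\pm\delta)=O(e^{-c\sqrt k}).$$
Since $p_{1,1}\,d\mu$ is a probability measure, this proves the case $j=0$. The case $j=1$ follows from (A.2). $\square$

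Call a compact set $E\subset\operatorname{supp}\mu$ *uniformly flat* if, for each $a<b$, the convergence (2.1) for $\mu$ is uniform on $E$. By monotonicity it suffices to check rational $a,b,r$, and the convergence is then locally uniform in $(a,b)$. In particular, the set of flat points is Borel. By Egorov's theorem it is, up to a $\mu$-null set, a countable union of uniformly flat sets.

**Lemma 4.** Let $E$ be uniformly flat. Consider a sequence of integer pairs with $n\to\infty$, $y_{n,k}\to y$ and $\sqrt k\operatorname{dist}(y_{n,k},E)$ bounded. Then $\pi_{n,k}$ converges weakly to $N(0,1)$, and $\theta_{n,k}=o(\sqrt k)$.

*Proof.* Put $r=k^{-1/2}$, and let $x_n\in E$ be nearest to $y_{n,k}$. Then $x_n\to y\in E$. Choose $\delta>0$ such that $\mu(I(x,2s))\le4\mu(I(x,s))$ for $x\in E$ and $s\le2\delta$. Iteration gives
$$\mu(I(x_n,s))\le4(s/r)^2\mu(I(x_n,r)),\qquad r\le s\le2\delta.$$
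Eventually $I(y,\delta)\subset I(x_n,2\delta)$, so $\mu(I(x_n,r))\ge cr^2$.

Restrict $\mu$ to $I(y,\delta)$, multiply it by $2/\mu(I(x_n,r))$, and let $\nu_n$ be its image under $x\mapsto(x-y_{n,k})/r$. By uniform flatness, $\nu_n$ converges vaguely to Lebesgue measure. By the last display, $\nu_n([-R,R])\le CR^2$ for all $R\ge1$.

Apply Lemma 1 on $I(y,\delta)$ and Lemma 3(ii) outside it. For bounded continuous $F$ and $j=0,1$ we obtain
$$\frac{2r^{1+j}}{\mu(I(x_n,r))}\int F\Big(\frac{x-y_{n,k}}r\Big)p_{n,k}^{(j)}(x)\,\mu(dx)\to\int F(z)\,\mathsf n_1^{(j)}(z)\,dz.$$
The case $j=0$ proves the first claim. The pairs $(n+1,k)$ satisfy the same hypotheses. Taking $F=1$ for these pairs, (A.4) gives $r\theta_{n,k}\to-\sigma\int\mathsf n_1'=0$. $\square$

### A2. Proofs

**Proof of Theorems 1 and 2.** Add to the assertions of Theorem 1 the assertion

(e) $\theta_n=o(\sqrt{K_n})$.

By (A.5), (e) is equivalent to $\rho_n=o(\sqrt{K_n})$, which is (3.1). By (1.2), it implies (3.2). We show that, outside a null set, (a)⇒(e)⇒(d)⇒(a) and (d)⇒(b)⇒(c)⇒(d).

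*(a)⇒(e).* The sequence $Z_n$ is almost surely unbounded, so we cannot simply apply Lemma 4 with $E=\{Y\}$. We adapt the sawtooth regions used in local Fatou theorems (Stein, 1970, Chapter VII).

Fix a uniformly flat set $E$ and put $e_n=\sqrt{K_n}\operatorname{dist}(y_n,E)$. We claim that
$$\sup_ne_n<\infty\quad\text{almost surely on }\{Y\in E\}.\tag{A.9}$$
Almost surely on this event, $\Pi_{n,K_n}(E)\to1$ by Lévy's theorem. Also $\liminf e_n\le\liminf|Z_n|<\infty$, by Lemma 3(i) and Fatou's lemma. Choose $A\ge1$ such that $e_n\le A$ infinitely often. Since $|y_{n+1}-y_n|\le1/K_n$,
$$e_{n+1}\le(1+1/K_n)^{1/2}(e_n+K_n^{-1/2}).$$
If $(e_n)$ were unbounded, we would therefore have $A<e_n\le A+1$ infinitely often. Along those indices, Lemma 4 gives
$$\Pi_{n,K_n}(E^c)\ge\pi_{n,K_n}([-1,1])\to\int_{-1}^1\mathsf n_1>0,$$
a contradiction. This proves (A.9).

Lemma 4 now applies to the whole sequence, and gives (e) on $\{Y\in E\}$. A countable union over $E$ completes this step.

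*(e)⇒(d).* We have $\phi_{j+1,k+1}(\zeta)=(1+\zeta/k)\phi_{j+1,k}(\zeta)$ and $\phi_{j,k}(\zeta)=(1+\sigma\zeta/j)\phi_{j+1,k}(\zeta)$. Hence
$$\mathbb E[\phi_{j+1,K_{j+1}}(\zeta)\mid\boldsymbol X_j]-\phi_{j,K_j}(\zeta)=\frac{\zeta\rho_j}{jK_j}\,\phi_{j+1,K_j}(\zeta).\tag{A.10}$$
Condition on $\boldsymbol X_n$ and take $\zeta=iu\sqrt{K_n}$ with $u$ real. Then all the transforms have modulus at most one, and $\phi_{j,K_j}(\zeta)\to e^{\zeta Y}$ as $j\to\infty$. Put
$$R_n=\sqrt{K_n}\sum_{j\ge n}\frac{|\rho_j|}{jK_j}.$$
Fix $\delta>0$. Stop the process $\phi_{j,K_j}(\zeta)$ at the first $j\ge n$ at which the partial sum of $R_n$, including its $j$th term, exceeds $\delta$. By (A.10), the stopped process has total drift at most $|u|\delta$ in modulus. It is never stopped when $R_n\le\delta$. Bounded convergence therefore gives, for all $u$,
$$\big|\mathbb E[e^{\zeta Y}\mid\boldsymbol X_n]-\phi_{n,K_n}(\zeta)\big|\le|u|\delta+2\,\mathbb P(R_n>\delta\mid\boldsymbol X_n).$$
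On (e), $R_n\to0$ by (1.1). By (A.6), the last probability then tends to zero almost surely, simultaneously for all rational $\delta>0$. By Lemma 1, $e^{-\zeta y_n}\phi_{n,K_n}(\zeta)\to e^{-u^2/2}$. So the characteristic function of $\pi_{n,K_n}$ converges to $e^{-u^2/2}$, which is (d).

*(d)⇒(a).* Let $\mathcal G$ be the event that $\pi_{n,K_n}$ converges weakly to $N(0,1)$, where the array $(\pi_{n,k})$ is that of the prior $Q_\gamma$. It suffices to prove that $\mathbb P_y(\mathcal G)>0$ implies that $\mu$ is flat at $y$.

By Lemma 3(i), choose $A$ with $\limsup_n\mathbb P_y(|Z_n|>A)<\mathbb P_y(\mathcal G)$. For each $\epsilon>0$ and all large $n$, there is then a $k$ such that $\sqrt k|y-y_{n,k}|\le A$ and $\pi_{n,k}$ is within $\epsilon$ of $N(0,1)$ in the Lévy metric. Minimizing this distance, we obtain a deterministic sequence $k(n)$, defined for all large $n$, with
$$\sqrt{k(n)}\,|y-y_{n,k(n)}|\le A,\qquad \pi_{n,k(n)}\Rightarrow N(0,1).$$
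The first property forces $k(n)\to\infty$, and then $k(n)\sim e^yn^\sigma$.

Let $\mu_n$ be the image of $\mu$ under $x\mapsto\sqrt{k(n)}(x-y_{n,k(n)})$. Then $\pi_{n,k(n)}=C_n\,g_{n,k(n)}\,\mu_n$ for some constants $C_n$. Since $g_{n,k(n)}\to\mathsf n_1$ uniformly, $C_n\mu_n$ converges vaguely to Lebesgue measure. As $r\downarrow0$ we can choose $n$ with $r\sqrt{k(n)}\to1$. The shifts $\sqrt{k(n)}(y-y_{n,k(n)})$ are bounded, so $C_n\,\mu([y+ra,y+rb])\to b-a$ for all $a<b$. This gives (2.1).

*(d)⇒(b).* By (A.1), the vector $(D_n(l)/(1-D_n(0)))_{l\ge1}$ is a posteriori independent of $D_n(0)$, and its law does not depend on $\gamma$. The distance in (b) thus equals the distance between the posterior of $D_n(0)$ and $\mathrm{Beta}(\sigma k_n,n-\sigma k_n)$. Under this Beta law, $\Delta_n$ converges to $N(0,\sigma)$ in total variation.

By Lemma 2(iii), the conditional law of $\Delta_n$ given the sample and $Z_n=z$ is within $o(1)$ of $N(\sigma z,\sigma(1-\sigma))$ in total variation, uniformly for bounded $z$. Under (d), the laws $\pi_{n,K_n}$ are tight, and
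$$\int\mathsf n_{\sigma(1-\sigma)}(w-\sigma z)\,\pi_{n,K_n}(dz)\to\mathsf n_\sigma(w)\qquad\text{for every }w.$$
Scheffé's lemma gives (b).

*(b)⇒(c).* This follows from the same normal limit for the Beta law.

*(c)⇒(d).* By Lévy's theorem, $\Pi_{n,K_n}$ converges weakly to the point mass at $\lim y_n$. So $Z_n/\sqrt{K_n}\to0$ in posterior probability. Lemma 2(iii) then gives, under the posterior,
$$\Delta_n=(1+o_P(1))\,\sigma Z_n+(1+o_P(1))\,W,$$
where the law of $(Z_n,W)$ is within $o(1)$ of $\pi_{n,K_n}\otimes N(0,\sigma(1-\sigma))$ in total variation. Under (c), $Z_n$ is therefore tight. The characteristic function $\chi$ of any limit point satisfies $\chi(\sigma u)e^{-\sigma(1-\sigma)u^2/2}=e^{-\sigma u^2/2}$. Hence $\chi(u)=e^{-u^2/2}$. $\square$

**Proof of Theorem 3.** Put $b_n=\sqrt{2\log\log n}$.

*Step 1: point masses.* Let $\rho_{n,k}^x$ be the value of $\rho_n$ at $K_n=k$ for the prior under which $Y=x$. Then $|\rho_{n,k}^x|\le n$. By (A.4), (A.5) and Lemma 2(i), uniformly for $x$ and $y_{n,k}$ in a compact interval,
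$$\rho_{n,k}^x=\sigma(e^xn^\sigma-k)\{1+O(k/n)\}+O(1).\tag{A.11}$$

Work under $\mathbb P_y$ and put $\Xi_n=K_n-e^yn^\sigma$. By (1.1) and (A.11), the conditional probability of a new species at draw $n+1$ is eventually
$$\sigma e^yn^{\sigma-1}+O(n^{\sigma-2}|\Xi_n|+1/n).$$
It follows that
$$\Xi_n=M_n+O\Big(\log n+\sum_{j<n}j^{\sigma-2}|\Xi_j|\Big),$$
where $M_n$ is a martingale with increments bounded by one and predictable variation $v_n\sim e^yn^\sigma$.

For a martingale with bounded increments and $v_n\to\infty$, Stout (1970) gives $\limsup(\pm M_n)/\sqrt{2v_n\log\log v_n}=1$. Since $\sum_jj^{\sigma-2}<\infty$, the discrete Gronwall inequality gives $\Xi_n=O(n^{\sigma/2}b_n)$. The error term above is then $o(n^{\sigma/2})$, by Kronecker's lemma. As $Z_n=-(1+o(1))\Xi_n/\sqrt{e^yn^\sigma}$, we conclude that
$$\limsup_n\,(\pm Z_n)/b_n=1\tag{A.12}$$
almost surely under each $\mathbb P_y$, and hence under every $Q_\gamma$. For the PD prior, (A.12) is due to Bercu and Favaro (2024).

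*Step 2: a growth bound for $\mu$.* We use a standard covering argument. The integral of $1/\mu(I(y,r))$ against $\mu(dy)$ over an interval of length $r$ is at most one. By Fubini's theorem, for each compact interval $\mathcal C$,
$$\int_{\mathcal C}\frac{\mu(I(y,s))}{\mu(I(y,r))}\,\mu(dy)\le C\,\frac sr,\qquad 0<r\le s\le1.$$
Consequently the function
$$y\mapsto\sum_{j\ge1}\sum_{i=0}^{j}j^{-2}4^{i-j}\,\frac{\mu(I(y,2^{-i}))}{\mu(I(y,2^{-j}))}$$
is locally $\mu$-integrable. So, for $\mu$-almost every $y$,
$$\mu(I(y,s))\le C_y\,(s/r)^2\log^2(2/r)\,\mu(I(y,r)),\qquad 0<r\le s\le1.\tag{A.13}$$

*Step 3: proof of (i) and (ii).* Fix a sample satisfying (1.1) and (A.12), whose value $Y=y$ satisfies (A.13). Constants may now depend on the sample. Write $k=K_n$, $r=k^{-1/2}$, $z=\sqrt k(x-y_n)$ and $L_n=\int p_{n,k}\,d\mu$.

Eventually $|y-y_n|\le2b_nr$. By (A.13), $\mu(I(y,r))\ge cr^2/\log^2n$, and
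$$\mu\{x\in I(y,1):|z|\le R\}\le CR^2(\log n)^2\mu(I(y,r)),\qquad R\ge b_n.\tag{A.14}$$
We deduce that
$$(\log n)^{-C}\le\frac{rL_n}{\mu(I(y,r))}\le(\log n)^C.\tag{A.15}$$
For the lower bound, integrate the lower bound of Lemma 2(ii) over $I(y,r)$, where $|z|\le2b_n+1$. For the upper bound, use Lemma 2(ii) and (A.14) on $I(y,1)$, and Lemma 3(ii) outside it.

Lemma 3(ii) and (A.15) give $n\,\Pi_{n,k}(I(y,1)^c)\to0$. Splitting the range of $|z|$ into unit intervals also gives, for a sufficiently large integer $A\ge2$,
$$\int_{I(y,1)}|z|\,\mathbf 1\{|z|>Ab_n\}\,\Pi_{n,k}(dx)\le(\log n)^C\sum_{j\ge Ab_n-1}j^3e^{-cj^2}\to0.$$
By the tower property, $\rho_n=\int\rho_{n,k}^x\,\Pi_{n,k}(dx)$. By (A.11), $|\rho_{n,k}^x|\le C(\sqrt k|z|+1)$ on $I(y,1)$, and $\rho_{n,k}^x=\sigma\sqrt k\,(z+o(b_n))$ uniformly for $|z|\le Ab_n$. Therefore
$$\frac{\rho_n}{\sigma\sqrt{K_n}\,b_n}=\mathbb E\Big[\frac{Z_n}{b_n}\mathbf 1\{|Z_n|\le Ab_n\}\,\Big|\,\boldsymbol X_n\Big]+o(1).\tag{A.16}$$
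By (A.6) and (A.12), the modulus of the conditional expectation has upper limit at most one, almost surely and simultaneously for all integers $A$. Then (A.5) gives $\theta_n=(1+o(1))\rho_n$, which proves (i).

If $y$ is an atom, then $\Pi_{n,K_n}(\{y\})\to1$ almost surely on $\{Y=y\}$. The right side of (A.16) is then $Z_n/b_n+o(1)$, and (A.12) proves (ii).

*Step 4: proof of (iii).* By (A.3), given $\boldsymbol X_n$,
$$\frac{L_{n+1}}{L_n}=\begin{cases}1+\rho_n/(\sigma K_n)&\text{with probability }(\sigma K_n+\rho_n)/n,\\[2pt] 1-\rho_n/(n-\sigma K_n)&\text{otherwise.}\end{cases}$$
By (i), $\rho_n=o(K_n)$. Taylor expansion shows that $\log(L_{n+1}/L_n)$ has conditional mean $(1+o(1))\rho_n^2/(2\sigma nK_n)$ and conditional variance $O(\rho_n^2/(nK_n))$.

A square integrable martingale converges where its predictable variation stays bounded, and is of smaller order than that variation elsewhere. Hence
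$$\log L_{n+1}=\frac{1+o(1)}{2\sigma}\sum_{j\le n}\frac{\theta_j^2}{jK_j}+O(1).$$
On the other hand, $\log(1/r)\sim(\sigma/2)\log n$, so (A.15) gives $\log L_n/\log n\to\sigma(1-d)/2$. This proves (iii). $\square$

**Proof of Proposition 1.** By the theorems of Lusin and Egorov, there are compact sets $E$, with $\mathbb P(Y\in E)$ arbitrarily close to one, that have the following properties. The restrictions of $H$ and $H'$ to $E$ are continuous, $H>0$ on $E$, and
$$\omega(s):=\sup_{x\in E}s^{-2}\int_{I(x,s)}|H(u)-H(x)-H'(x)(u-x)|\,du\to0\qquad(s\downarrow0).$$
Such a set is uniformly flat. Put $r=K_n^{-1/2}$. By (A.9), almost surely on $\{Y\in E\}$ there are points $x_n\in E$ with $|x_n-y_n|=O(r)$.

Let $P(x)=H(x_n)+H'(x_n)(x-x_n)$ and $p=p_{n+1,K_n}$. Choose $\delta$ so that $\omega$ is bounded on $(0,2\delta]$. Split $I(Y,\delta)$ according to the integer part of $|x-x_n|/r$. Lemmas 1 and 3(ii) give, for $j=0,1$,
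$$\int|H-P|\,|p^{(j)}|\,dx\le Cr^{1-j}\sum_{i\ge1}i^2e^{-i}\,\omega(\min(ir,2\delta))+O(e^{-c/r})=o(r^{1-j}).$$
Also $\int Pp=H(x_n)+O(r)$ and $-\int Pp'=H'(x_n)$. Since $x_n\to Y$ within $E$, (A.4) gives $\theta_n\to\sigma H'(Y)/H(Y)=\beta(T)$. $\square$

**Proof of Proposition 2.** Write $k=k_n$, $p=p_{n+1,k}$ and $y=-\sigma\log t$. Let $P$ be the Taylor polynomial of $H$ of degree $J$ at $y_n$. By definition, $c_{j,n}=\int(x-y_n)^jp(x)\,dx/j!$. Integration by parts thus gives
$$\theta_n^{(J)}=-\sigma\int Pp'\Big/\int Pp.$$
By Lemma 1, $c_{j,n}=O(k^{-j/2})$. So $\int Pp\to H(y)>0$, and $\theta_n^{(J)}$ is bounded.

Put $\mathcal E_j=\int(H-P)p^{(j)}$ for $j=0,1$. Let $\omega$ be the modulus of continuity of $H^{(J)}$ on a small interval $I(y,\delta)$. On that interval,
$$|H(x)-P(x)|\le|x-y_n|^J\omega(|x-y_n|).$$
Using $\omega(\lambda s)\le(1+\lambda)\omega(s)$ with Lemmas 1 and 3(ii), we obtain
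$$|\mathcal E_j|\le Ck^{(j-J)/2}\omega(k^{-1/2})+O(e^{-c\sqrt k}).$$
Finally, (A.4) gives
$$\theta_n-\theta_n^{(J)}=-\frac{\sigma\mathcal E_1+\theta_n^{(J)}\mathcal E_0}{\int Pp+\mathcal E_0}.\tag{A.17}$$
Both assertions follow. $\square$

**Proof of Proposition 3.** We use a lacunary series of Weierstrass type. Let $\alpha_j=1/(j+1)!$ for $j\ge1$. Choose integers $n_j$ increasing so fast that, with $\lambda_j=n_j^{\sigma/2}$,
$$\lambda_{j-1}/\lambda_j=o(\alpha_j),\qquad \varepsilon_{n_j}=o(\alpha_j).$$
Set
$$F_j(x)=\lambda_j^{-J}\cos(\lambda_jx),\qquad H=C_0\Big(2+\sum_{j\ge1}\alpha_jF_j\Big),$$
with $C_0$ chosen so that $\int Hp_{1,1}=1$. The corresponding $h$ is $C^J$ and lies between $C_0$ and $3C_0$.

Fix $y$ and work under $\mathbb P_y$, along $n=n_j$ with $k=K_n$. For a function $F$, let $P_F$ be its Taylor polynomial of degree $J$ at $y_n$, and put
$$\mathcal L(F)=-k^{(J-1)/2}\int(F-P_F)\,p_{n+1,k}'\,dx.$$
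Since $k^{-1/2}=O(1/\lambda_j)=o(\alpha_j)$, (A.17) gives
$$k^{(J-1)/2}(\theta_n-\theta_n^{(J)})=\frac{\sigma+o(1)}{H(y)}\,\mathcal L(H)+o(\alpha_j).\tag{A.18}$$

Let $g(z)=k^{-1/2}p_{n+1,k}(y_n+z/\sqrt k)$, which is a translate of $g_{n+1,k}$ by $o(1)$. With $u=\lambda_l/\sqrt k$,
$$\mathcal L(F_l)=-u^{-J}\,\Re\Big[e^{i\lambda_ly_n}\int\Big(e^{iuz}-\sum_{s=0}^J\frac{(iuz)^s}{s!}\Big)g'(z)\,dz\Big].$$
The Taylor remainder has modulus at most $2|uz|^J\min(1,|uz|)$. Lemma 1 therefore gives $|\mathcal L(F_l)|\le C\min(1,\lambda_l/\lambda_j)$, and hence
$$\sum_{l\ne j}\alpha_l|\mathcal L(F_l)|=o(\alpha_j).$$

For $l=j$ we have $u\to u_0=e^{-y/2}$. By Lemma 1 and integration by parts, the integral converges to
$$-iu_0\Big(e^{-u_0^2/2}-\sum_{0\le2s\le J-1}\frac{(-u_0^2/2)^s}{s!}\Big).$$
This is nonzero, by Lagrange's form of the remainder for the exponential. So, for some $c_y>0$,
$$|\mathcal L(H)|=\alpha_j\{c_y|\sin(\lambda_jy_{n_j})|+o(1)\}.$$

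Now $\lambda_jy_{n_j}=\lambda_jy-uZ_{n_j}$, and $uZ_{n_j}\Rightarrow N(0,u_0^2)$ by Lemma 3(i). Pass to a subsequence on which $\lambda_jy$ converges modulo $2\pi$. Along it, $\sin(\lambda_jy_{n_j})$ has a limit law with no atom at zero. By Fatou's lemma, $\limsup_j|\sin(\lambda_jy_{n_j})|>0$ almost surely.

Since $\alpha_j/\varepsilon_{n_j}\to\infty$, (A.18) proves the assertion under every $\mathbb P_y$, and therefore under $Q_h$. $\square$
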